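\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\fR}{\mathfrak R}
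\newcommand{\sP}{\mathsf P}
\newcommand{\bS}{\boldsymbol\Sigma}

\title{\bfseries Regret-Optimal Linear-Quadratic Control\\ under Any Number of Drift Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-horizon LQR with independent disturbances whose path of
means and covariances obeys $N$ Gelbrich budgets. For two specific budgets,
Fiechtner and Blanchet reduced distributionally robust regret optimization
(DRRO) over affine policies to a semidefinite program (SDP). Their relaxation
can have a gap with three budgets, and already with two for distributionally
robust cost optimization (DRO). We give a hierarchy of SDPs for any number of
budgets and for both criteria. Its first level recovers their theorem. Each
even level $r\ge N$ returns a controller within a factor $1+50N\ln(8r)/r$ of
the best affine one. This factor is independent of the horizon, the
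dimensions, the plant, and the budget weights. For fixed $N$, every prescribed
relative accuracy is therefore reached by one explicit SDP of polynomial size.
We show that the level must grow linearly in $N$, so the bound is optimal in
$N$ up to a logarithm. Nearly worst-case laws can be found by solving a number
of first-level SDPs that depends only on $N$ and the accuracy.
\end{abstract}

\section{Introduction}\label{sec:intro}

A controller designed for one disturbance law often has to operate under laws
that change over time. Distributionally robust optimization (DRO) collects the
plausible laws in an ambiguity set and minimizes the largest expected cost.
Ex-ante distributionally robust regret optimization (DRRO) minimizes instead
the largest excess cost over a causal controller that is told the laws.

Fiechtner and Blanchet gave an exact semidefinite program (SDP) for affine DRRO
in LQR when all stages share one law in a Gelbrich ball \cite{common}. Their
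later study of that model adds a smaller SDP, a first-order method, and
large-horizon asymptotics \cite{journal}. For drifting laws they proved that
affine DRRO is still an exact SDP under two budgets \cite[Thm.~2]{drift}. One
bounds the kinetic energy of the moment path. The other bounds a weighted sum
of its reach and its persistence. Exactness comes from a rank bound
\cite{pataki} that accommodates two homogeneous quadratic constraints on the
means. It can fail when reach and persistence are bounded separately
(Section~\ref{sec:three}). It also does not cover DRO with two budgets, whose
objective has a linear term \cite[Rem.~1]{drift}.

The obstacle is the maximization of a quadratic over $N$ concentric
ellipsoids. The standard relaxation of this problem is accurate within a factor
$O(\log N)$, and this order cannot be improved \cite{nrt}. Stronger relaxations
for two ellipsoids continue to be developed \cite{burer}. For fixed $N$, a
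single instance can be solved in polynomial time by algebraic methods
\cite{barvinok,bienstock}. These methods have an exponent that grows with $N$,
do not include the covariance constraints, and give no convex program in the
policy. Sum-of-squares hierarchies \cite{lasserre,parrilo,scherer} do give such
programs. Convergence rates are known on the sphere once the level is
comparable to the dimension \cite{fang}, and on a fixed feasible set under a
constraint qualification \cite{degree}. In control, the number of variables
grows with the horizon and the budget matrices become ill conditioned. A
program of polynomial size requires a level that is uniform in both.

Here we prove such a bound. We let the dual multipliers of \cite{drift} depend
polynomially on the mean path and on budget slacks, while policy and
covariances enter as before. For arbitrary Gelbrich budgets, and for DRRO and
DRO alike, level
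\[
 r=O\!\left(\frac N\epsilon\log\frac{2N}{\epsilon}\right)
\]
gives an affine controller within a factor $1+\epsilon$ of the best one
(Theorem~\ref{thm:synthesis}). Indefinite costs are allowed, and DRO cost is
measured from the nominal optimal cost. The first level is exact for DRRO with
any two budgets, which includes \cite[Thm.~2]{drift}. To our knowledge, the
dimension-free bound behind this result (Theorem~\ref{thm:accuracy}) is new even
for quadratic maximization over $N$ ellipsoids. We also compute nearly
worst-case laws and nearly optimal controllers by a method whose exponent in
the horizon depends on neither $N$ nor $\epsilon$ (Section~\ref{sec:laws}).
Finally, we show that a level linear in $N$ is needed to approximate the
optimal regret within a factor below $9/8$ (Theorem~\ref{thm:lower}).

The proof draws on several earlier ideas. Conditioning and reweighting of
sum-of-squares solutions come from \cite{brs,gs,bks}. Shrinking a covariance
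through noisy linear observations is the principle of stochastic localization
\cite{eldan}. That a Lagrangian Hessian at an optimum has few eigenvalues of
the wrong sign is classical \cite{yuan,arutyunov}. We use this last fact to
confine the relaxation error to a short list of subspaces of dimension $2N$.
We then build a polynomial observation model that shrinks the covariance on all
of them at once.

\emph{Notation.} We write $\succeq$ for the semidefinite order,
$\langle A,B\rangle=\tr(A^\top B)$, and $n_+(A)$ for the number of positive
eigenvalues of a symmetric matrix. The norm $\|\cdot\|$ is Euclidean for
vectors and spectral for matrices, $\|\cdot\|_F$ is the Frobenius norm, and
$\|v\|_M^2=v^\top Mv$. Vertical and block-diagonal stacking are $\col$ and
$\diag$, and $\mathbf 1$ is the all-ones vector. Projectors are orthogonal.

\section{Problem Formulation}\label{sec:problem}

\subsection{Dynamics and Objectives}

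The plant and cost are those of \cite{drift}. The initial state is known, and
\begin{gather*}
 x_{t+1}=A_tx_t+B_tu_t+\Xi_tw_t,\qquad 0\le t<T,\\
 L=\sum_{t=0}^{T-1}\bigl(x_t^\top Q_tx_t+2x_t^\top D_tu_t+u_t^\top R_tu_t\bigr)
   +x_T^\top Q_Tx_T,
\end{gather*}
with $x_t\in\R^n$, $u_t\in\R^m$, $w_t\in\R^d$, and $\Xi_t$ of full column rank.
Our only assumption on the cost is that the matrices $M_t$ in
\eqref{eq:riccati} are positive definite. Let $J(\pi;\PP)$ be the expected cost
of a policy $\pi$ under a product law $\PP$, and let $J^\star(\PP)$ be its
infimum over square-integrable causal policies. Fix a reference law $\hat\PP$
with mean $\hat\mu$ and covariance $\hat\Sigma\succ0$. We treat the two criteria
\[
 \cR_0(\pi;\PP)=J(\pi;\PP)-J^\star(\PP),\qquad
 \cR_1(\pi;\PP)=J(\pi;\PP)-J^\star(\hat\PP^{\otimes T}).
\]
The first is ex-ante regret. The second is expected cost minus a constant.

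\subsection{Stage-Law Ambiguity with Many Budgets}

Let $(\mu_t,\Sigma_t)$ be the mean and covariance of $w_t$, and put
$(\mu_{-1},\Sigma_{-1})=(\hat\mu,\hat\Sigma)$. We describe a moment path by
$z=\col(\mu_t-\hat\mu)_{t=0}^{T-1}$ and $\bS=(\Sigma_t)_{t=0}^{T-1}$. The
\emph{nominal path} is $(0,\hat\bS)$, where
$\hat\bS=(\hat\Sigma,\ldots,\hat\Sigma)$. The squared Gelbrich distance
\cite{gelbrich} is
$\mathsf G^2((\mu,S),(\mu',S'))=\|\mu-\mu'\|^2+\mathsf B^2(S,S')$. Its Bures
part has the standard representation (see \cite[Eq.~(42)]{drift})
\begin{equation}\label{eq:bures}
 \mathsf B^2(S,S')=\min_Y\left\{\tr(S+S'-2Y):
 \begin{pmatrix}S&Y\\Y^\top&S'\end{pmatrix}\succeq0\right\}.
\end{equation}
For a nonnegative vector $\alpha=(\alpha_{-1},\ldots,\alpha_{T-1})$, write
$\mu[\alpha]=\sum_t\alpha_t\mu_t$ and $\Sigma[\alpha]=\sum_t\alpha_t\Sigma_t$.
We impose $N$ \emph{Gelbrich budgets}
\begin{equation}\label{eq:budget}
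 \sum_{j\in\mathcal J_k}a_j\,\mathsf G^2\bigl((\mu[\alpha^j],\Sigma[\alpha^j]),
 (\mu[\beta^j],\Sigma[\beta^j])\bigr)\le1,\qquad 1\le k\le N.
\end{equation}
Here the index sets $\mathcal J_k$ are finite and disjoint, $a_j>0$, and
$\alpha^j,\beta^j\ge0$ have the same positive sum. Radii are absorbed in the
weights.

The three functionals of \cite{drift} have this form. The kinetic energy
$\mathcal E$ compares each stage with its predecessor. The reach $\mathcal L_1$
compares each stage with the reference. The persistence $\mathcal L_2$ compares
the sum over stages $0,\ldots,t$ with $t+1$ times the reference. The form
\eqref{eq:budget} also allows separate budgets for different time windows or
different lags.

The left side of \eqref{eq:budget} splits as $q_k(z)+e_k(\bS)$, where
$q_k(z)=z^\top\cQ_kz$ with $\cQ_k\succeq0$. The function $e_k$ is nonnegative,
is convex by \eqref{eq:bures}, and vanishes at $\hat\bS$. The moment set is
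\[
 \cW=\{(z,\bS):\Sigma_t\succeq0\text{ for all }t,\quad
 q_k(z)+e_k(\bS)\le1\text{ for all }k\}.
\]
We assume that $\cW$ is bounded, as it is under a reach budget. Then $\cW$ is
compact and $\sum_k\cQ_k\succ0$. The ambiguity set $\mathcal P$ consists of the
product laws with moment path in $\cW$. Every such path is realized by a
possibly degenerate Gaussian product law.

\subsection{Policies}

Let $\Pi_{\mathrm{aff}}$ be the set of policies in which each $u_t$ is affine
in $w_0,\ldots,w_{t-1}$. For $\nu\in\{0,1\}$, we study
\begin{equation}\label{eq:problem}
 \rho=\inf_{\pi\in\Pi_{\mathrm{aff}}}\fR_\nu(\pi),\qquad
 \fR_\nu(\pi)=\sup_{\PP\in\mathcal P}\cR_\nu(\pi;\PP).
\end{equation}
This is DRRO for $\nu=0$ and DRO for $\nu=1$.

\section{SDP Reformulation}\label{sec:sdp}

\subsection{Known-Law Controller and Regret}

We recall the formulas of \cite[Sec.~3.1 and Thm.~1]{drift}, which do not
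depend on the budgets. Let $E_t$ select block $t$ of a vector in $\R^{dT}$.
Starting from $S_T=Q_T$ and $P_T=0$, set
\begin{equation}\label{eq:riccati}
\begin{aligned}
 M_t&=R_t+B_t^\top S_{t+1}B_t,\qquad
 K_t=-M_t^{-1}(B_t^\top S_{t+1}A_t+D_t^\top),\\
 S_t&=Q_t+A_t^\top S_{t+1}A_t-K_t^\top M_tK_t,\\
 P_t&=(A_t+B_tK_t)^\top(S_{t+1}\Xi_tE_t+P_{t+1}),\\
 H_t&=-M_t^{-1}B_t^\top(S_{t+1}\Xi_tE_t+P_{t+1}).
\end{aligned}
\end{equation}
Put $\cH=\col(H_t)$, $\cM=\diag(M_t)$, and
$\bar H_t=H_t\col(I_d,\ldots,I_d)$. The affine policies are exactly those of
the form
\begin{equation}\label{eq:policy}
 u_t=K_tx_t+\bar H_t\hat\mu+g_t+\sum_{i<t}F_{ti}(w_i-\hat\mu).
\end{equation}
Write $g=\col(g_t)$, set $F_{ti}=0$ for $i\ge t$, and let $F_{:t}$ be block
column $t$ of $F$.

Call a function of the form
\begin{equation}\label{eq:excess}
 f(z,\bS)=z^\top\cB z+2b^\top z+\sum_t\langle\cA_t,\Sigma_t-\hat\Sigma\rangle
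\end{equation}
an \emph{excess objective}. The symmetric matrices $\cB$ and $\cA_t$ may be
indefinite. The known-law cost is quadratic in the means and linear in the
covariances, so $f^\star=J^\star(\PP)-J^\star(\hat\PP^{\otimes T})$ is an excess
objective that does not depend on the policy. The regret formula of
\cite[Thm.~1]{drift} now gives
\begin{equation}\label{eq:regret}
 \cR_\nu(\pi;z,\bS)=\|g+(F-\cH)z\|_{\cM}^2
 +\sum_t\langle F_{:t}^\top\cM F_{:t},\Sigma_t\rangle+\nu f^\star(z,\bS).
\end{equation}
Hence $\cR_\nu=\hat\cR(\pi)+f_\pi$, where $f_\pi$ is an excess objective and the
nominal regret
\[
 \hat\cR(\pi)=\|g\|_{\cM}^2+\sum_t\langle F_{:t}^\top\cM F_{:t},\hat\Sigma\rangle
\]
is a positive definite quadratic form in $(g,F)$. With
$\val(f)=\max_{\cW}f\ge0$, we have $\fR_\nu(\pi)=\hat\cR(\pi)+\val(f_\pi)$.

A path that overspends its budgets can be repaired at proportional cost.
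Suppose that all $\Sigma_t\succeq0$ and that $q_k(z)+e_k(\bS)\le\lambda$ for all
$k$, where $\lambda\ge1$. Define the \emph{shrunken path} by
$z^\circ=\pm z/\sqrt\lambda$, with the sign chosen so that
$b^\top z^\circ\ge0$, and $\bS^\circ=\hat\bS+(\bS-\hat\bS)/\lambda$. Convexity of
$e_k$ and a comparison of the three terms in \eqref{eq:excess} give
\begin{equation}\label{eq:shrink}
 (z^\circ,\bS^\circ)\in\cW,\qquad
 f(z,\bS)\le\lambda f(z^\circ,\bS^\circ)\le\lambda\val(f).
\end{equation}

\subsection{Polynomial Multipliers}

Let $y$ collect the entries of $\bS$ and of one matrix $Y_j\in\R^{d\times d}$
for each term in \eqref{eq:budget}. Introduce slack variables $s\in\R^N$, where
$s_k^2$ is the part of budget $k$ left for the covariances, and put
\[
 \chi_k(z,s)=1-q_k(z)-s_k^2.
\]
Let $\cC(s,y)$ be the block-diagonal matrix with the blocks
\[
 \Sigma_t,\qquad
 \begin{pmatrix}\Sigma[\alpha^j]&Y_j\\Y_j^\top&\Sigma[\beta^j]\end{pmatrix},\qquad
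 s_k^2-\sum_{j\in\mathcal J_k}a_j\tr(\Sigma[\alpha^j]+\Sigma[\beta^j]-2Y_j)
\]
for all $t,j,k$. By \eqref{eq:bures}, a path lies in $\cW$ exactly when it
extends to a point $(z,s,y)$ with $\cC(s,y)\succeq0$ and all $\chi_k=0$.

For $r\ge1$, let $\cX_r$ be the space of polynomials
$p_0(z,s)+\sum_iy_ip_i(z,s)$ with $\deg p_0\le2r$ and $\deg p_i\le2r-2$. Put
$\cX_0=\R$. The \emph{certificate cone} $\cK_r\subset\cX_r$ consists of the
polynomials
\begin{equation}\label{eq:cone}
 \sigma(z,s)+\langle U(z,s),\cC(s,y)\rangle+\sum_k\psi_k\chi_k.
\end{equation}
Here $\sigma$ is a sum of squares of polynomials of degree at most $r$, the
matrix $U$ is a sum of terms $pp^\top$ with $p$ a polynomial vector of degree at
most $r-1$, and $\psi_k\in\cX_{r-1}$. In terms of Gram matrices for $\sigma$ and
$U$, membership in $\cK_r$ consists of semidefinite constraints and linear
equations. For $r=1$, the multipliers $U$ and $\psi_k$ are constants, as in
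\cite{drift}. Define
\[
 \val_r(f)=\inf\{\tau:\tau-f\in\cK_r\}.
\]
A \emph{level-$r$ pseudo-expectation} is a linear functional $\Lambda$ on
$\cX_r$ that is nonnegative on $\cK_r$ and satisfies $\Lambda(1)=1$. We apply it
entrywise to vectors and matrices. Evaluation at a feasible point $(z,s,y)$ is
an example, so $\val(f)\le\val_r(f)$.

\begin{lemma}[Duality]\label{lem:duality}
The cone $\cK_r$ is closed, and $\val_r(f)$ is the supremum of $\Lambda(f)$ over
level-$r$ pseudo-expectations.
\end{lemma}

\begin{proof}
Replacing $s_k^2$ by $1-q_k(z)$ does not raise degrees. After changing the
$\psi_k$, we may thus assume that the polynomials squared in $\sigma$ and $U$
are multilinear in $s$. Let $z$ be uniform in a small ball around zero, and let
$s_k=\pm\sqrt{1-q_k(z)}$ with independent fair signs. Fix $\bS=\hat\bS$ and
$Y_j=(1-\delta)\Sigma[\alpha^j]$ with $\delta>0$ small. Under this distribution
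$\cC$ is uniformly positive definite, and the monomials multilinear in $s$ are
linearly independent. Taking expectations in \eqref{eq:cone} therefore shows
that a convergent sequence in $\cK_r$ has bounded Gram matrices. These converge
along a subsequence, and the remaining terms lie in a fixed subspace. Hence
$\cK_r$ is closed.

Clearly $\Lambda(f)\le\val_r(f)$ for each pseudo-expectation. If
$\tau<\val_r(f)$, separation gives a nonzero functional $\Lambda$ that is
nonnegative on $\cK_r$ and has $\Lambda(\tau-f)\le0$. It suffices to exclude
$\Lambda(1)=0$. In that case the positive definite form
$\phi=\sum_k(q_k+s_k^2)$ satisfies $\Lambda(\phi^i)=N^i\Lambda(1)=0$ for
$i\le r$. If $p$ is a monomial of degree $i$ in $(z,s)$, then $c\phi^i-p^2$ is a
sum of squares for large $c$, so $\Lambda(p^2)=0$. By Cauchy--Schwarz,
$\Lambda$ vanishes on all polynomials in $(z,s)$ of degree at most $2r$. For
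$\deg p\le r-1$, the inequality $\Lambda(p^2\cC)\succeq0$ then says that
$\Lambda(p^2y)$ is a recession direction of $\{y:\cC(\mathbf1,y)\succeq0\}$.
This set is nonempty and bounded, so $\Lambda(p^2y)=0$. Such squares span the
polynomials of degree at most $2r-2$. Thus $\Lambda=0$, a contradiction.
\end{proof}

For a level-one pseudo-expectation, put $\bar z=\Lambda(z)$,
$C=\Lambda(zz^\top)-\bar z\bar z^\top$, and $\bar\bS=\Lambda(\bS)$. Then
$C\succeq0$ and $\bar\Sigma_t\succeq0$. From $\Lambda(\cC)\succeq0$,
$\Lambda(\chi_k)=0$, and \eqref{eq:bures}, we obtain
\begin{equation}\label{eq:levelone}
 q_k(\bar z)+\langle\cQ_k,C\rangle+e_k(\bar\bS)\le1,\qquad
 \Lambda(f)=f(\bar z,\bar\bS)+\langle\cB,C\rangle.
\end{equation}

\subsection{Accuracy of the Certificates}

To turn \eqref{eq:levelone} into a moment path, we must replace $C$ by a single
displacement of $\bar z$. The next two lemmas bound the resulting loss by the
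trace of $C$ on a few small subspaces. The third makes these traces small.

We use a standard maximal inequality, proved by the Gaussian linearization of
\cite{hkz}. Suppose that
$\E e^{\theta^\top\Delta}\le e^{\varsigma\|\theta\|^2/2}$ for all $\theta$, and
that $0\preceq V_i\preceq I$ and $\tr V_i\le\beta$ for $1\le i\le M$. Then
\begin{equation}\label{eq:maximal}
 \E\max_i\Delta^\top V_i\Delta\le4\varsigma\bigl(\ln M+\tfrac\beta2\ln2\bigr).
\end{equation}
Indeed, for an independent standard Gaussian vector $\zeta$,
\[
 \E e^{\Delta^\top V_i\Delta/(4\varsigma)}
 =\E e^{\zeta^\top V_i^{1/2}\Delta/\sqrt{2\varsigma}}
 \le\E e^{\zeta^\top V_i\zeta/4}=\det(I-V_i/2)^{-1/2}\le2^{\beta/2},
\]
because $1-a/2\ge2^{-a}$ on $[0,1]$. Summing over $i$ and applying Jensen's
inequality gives \eqref{eq:maximal}.

Fix an excess objective $f$ with quadratic part $\cB$. Define
\[
 \Gamma(\gamma)=\sum_k\gamma_k\cQ_k,\qquad
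 \cG=\{\gamma\in\R^N_+:n_+(\cB-\Gamma(\gamma))\le2N\}.
\]
The set $\cG$ is closed, and it is nonempty because $\sum_k\cQ_k\succ0$. For
each $c\in(0,\infty)^N$, fix a minimizer $\gamma(c)$ of $c^\top\gamma$ over
$\cG$. The point of the following lemma is that $\gamma(c)$ does not depend on
the subspace.

\begin{lemma}[Low-Index Multipliers]\label{lem:index}
Every subspace $\mathcal S\subset\R^{dT}$ of codimension at most $N$ contains a
vector $\xi$ with $q_k(\xi)\le c_k$ for all $k$ and
$\xi^\top\cB\xi\ge c^\top\gamma(c)$.
\end{lemma}

\begin{proof}
If $\cB$ is negative semidefinite on $\mathcal S$, then $0\in\cG$ and $\xi=0$
works. Otherwise, fix an integer $p\ge2$ and put $\tilde q_k=q_k/c_k$ and
$\phi=(\sum_k\tilde q_k^{\,p})^{1/p}$. Let $\xi_p$ maximize $\xi^\top\cB\xi$ on
$\{\xi\in\mathcal S:\phi(\xi)=1\}$, with value $v_p>0$. By homogeneity,
\begin{equation}\label{eq:homogeneous}
 \xi^\top\cB\xi\le v_p\,\phi(\xi)\qquad(\xi\in\mathcal S).
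\end{equation}
Let $\eta\in\mathcal S$ be orthogonal to every $\cQ_k\xi_p$. Then
$\tilde q_k(\xi_p\pm a\eta)=\tilde q_k(\xi_p)+a^2\tilde q_k(\eta)$, so
\[
 \phi(\xi_p\pm a\eta)=1+a^2\sum_k\tilde q_k(\xi_p)^{p-1}\tilde q_k(\eta)+O(a^4).
\]
Average \eqref{eq:homogeneous} over the two signs and let $a\to0$. This gives
$\eta^\top\cB\eta\le\eta^\top\Gamma(\gamma)\eta$ for
$\gamma_k=v_p\tilde q_k(\xi_p)^{p-1}/c_k$. The admissible $\eta$ form a subspace
of codimension at most $2N$, so $\gamma\in\cG$. By H\"older's inequality,
\[
 c^\top\gamma(c)\le c^\top\gamma
 =v_p\sum_k\tilde q_k(\xi_p)^{p-1}\le N^{1/p}\,\xi_p^\top\cB\xi_p.
\]
Since all $\tilde q_k(\xi_p)\le1$, the vectors $\xi_p$ are bounded. Any limit
point as $p\to\infty$ has the required properties.
\end{proof}

\begin{lemma}[Low-Rank Error]\label{lem:rank}
Let $\bar v>\val(f)$ and $\kappa=4\ln(2N)$. There is
$\gamma^0\in(0,\infty)^N$ with $\mathbf1^\top\gamma^0=2\bar v$, and there are
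projectors $\sP_*$ and $\sP_\gamma$ $(\gamma\in\cG)$ of rank at most $2N$, such
that $\Gamma_0=\Gamma(\gamma^0)$ satisfies
\[
 \cB-\Gamma(\gamma)\preceq\Gamma_0^{1/2}(\sP_\gamma+\kappa\sP_*)\Gamma_0^{1/2}
 \qquad(\gamma\in\cG).
\]
\end{lemma}

\begin{proof}
Put $v=\val(f)$. If all $q_k(z)\le1$, both paths $(\pm z,\hat\bS)$ lie in
$\cW$. Averaging $f$ over them and rescaling gives
\[
 z^\top\cB z\le v\max_kq_k(z)\qquad(z\in\R^{dT}).
\]
By Lemma~\ref{lem:index}, $\gamma'=\gamma(\mathbf1)$ therefore satisfies
$\mathbf1^\top\gamma'\le v$.

Next we use the logarithmic bound of \cite{nrt}, in the following form. Let
$Z\succeq0$ satisfy $\langle\cQ_k,Z\rangle\le1$ for all $k$, and let
$z\sim\mathcal N(0,Z)$. Applying \eqref{eq:maximal} to the matrices
$Z^{1/2}\cQ_kZ^{1/2}$ gives
$\langle\cB,Z\rangle\le v\,\E\max_kq_k(z)\le\kappa v$. This SDP in $Z$ is
strictly feasible. Duality thus gives $\gamma''\ge0$ with
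$\cB\preceq\Gamma(\gamma'')$ and $\mathbf1^\top\gamma''\le\kappa v$.

Choose $\gamma^0$ with sum $2\bar v$ and componentwise larger than
$\gamma'+\gamma''/\kappa$. Then $\Gamma_0\succ0$, $\cB\preceq\kappa\Gamma_0$,
and $n_+(\cB-\Gamma_0)\le2N$. So all eigenvalues of
$\Gamma_0^{-1/2}\cB\Gamma_0^{-1/2}$ are at most $\kappa$, and at most $2N$ of
them exceed one. Let $\sP_*$ project onto the eigenvectors of the latter. For
$\gamma\in\cG$, the matrix
\[
 \Gamma_0^{-1/2}(\cB-\Gamma(\gamma))\Gamma_0^{-1/2}-\kappa\sP_*
\]
is bounded above by $I$ and has at most $2N$ positive eigenvalues. It is
therefore bounded above by the projector $\sP_\gamma$ onto its positive
eigenspace.
\end{proof}

\begin{lemma}[Polynomial Localization]\label{lem:local}
Let $\Lambda$ be a pseudo-expectation of level $r=2h$. Let $X$ be a vector of
linear forms in $(z,s)$ such that $\|X\|^2-1$ is a linear combination of the
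$\chi_k$. There is a random level-one pseudo-expectation $\Lambda_\omega$ with
$\E\Lambda_\omega=\Lambda$ on $\cX_1$ whose covariance
$C^X_\omega=\Lambda_\omega(XX^\top)-\Lambda_\omega(X)\Lambda_\omega(X)^\top$
satisfies
\[
 \E C^X_\omega\preceq\frac Ih,\qquad
 \E\max_{1\le i\le M}\langle\sP_i,C^X_\omega\rangle\le\frac{12}{h}(\ln M+N\ln2)
\]
for any projectors $\sP_1,\ldots,\sP_M$ of rank at most $2N$.
\end{lemma}

\begin{proof}
For a vector $\zeta$ of the same dimension as $X$, put
$p_\zeta=\frac12(1+\zeta^\top X)^2$. Let $\varphi$ be the standard Gaussian
measure, and write $\equiv$ for equality up to a multiple of $\|X\|^2-1$.
Completing the square gives
\begin{equation}\label{eq:channel}
\begin{aligned}
 \int e^{\theta^\top\zeta}p_\zeta\,d\varphi(\zeta)
 &=\tfrac12e^{\|\theta\|^2/2}\bigl((1+\theta^\top X)^2+\|X\|^2\bigr)\\
 &\equiv e^{\|\theta\|^2/2}\bigl(1+\theta^\top X+\tfrac12(\theta^\top X)^2\bigr).
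\end{aligned}
\end{equation}
Comparing coefficients in $\theta$ yields
\begin{equation}\label{eq:moments}
 \int p_\zeta\,d\varphi\equiv1,\qquad
 \int\zeta\,p_\zeta\,d\varphi=X,\qquad
 \int\zeta\zeta^\top p_\zeta\,d\varphi\equiv I+XX^\top.
\end{equation}
We apply these identities to products of at most $2h$ factors, and to products
of $h$ factors with an element of $\cX_1$. In both cases the discarded terms lie
in $(\|X\|^2-1)\cX_{r-1}$, on which $\Lambda$ vanishes.

For $\omega=(\omega_1,\ldots,\omega_h)$, let $p_\omega=\prod_ip_{\omega_i}$.
The function $\Lambda(p_\omega p_{\omega'})$ is nonnegative, since its argument
is the square of a polynomial of degree at most $r$. By \eqref{eq:moments}, it
is a probability density with respect to $\varphi^{\otimes2h}$. Draw
$(\omega,\omega')$ from it. The marginal density of $\omega$ is
$\Lambda(p_\omega)$, so we can define almost surely
\[
 \Lambda_\omega(p)=\Lambda(p_\omega p)/\Lambda(p_\omega),\qquad p\in\cX_1.
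\]
This is a level-one pseudo-expectation because
$p_\omega\cK_1\subset\cK_{h+1}\subset\cK_r$. Its mean is $\Lambda$ by
\eqref{eq:moments}.

Let $\Delta=h^{-1}\sum_i(\omega_i'-\omega_i)$. Since
$(1+a+a^2/2)(1-a+a^2/2)=1+a^4/4$, equation \eqref{eq:channel} gives
\begin{equation}\label{eq:mgf}
 \E e^{\theta^\top\Delta}=e^{\|\theta\|^2/h}\,
 \Lambda\!\left(\Bigl(1+\frac{(\theta^\top X)^4}{4h^4}\Bigr)^{h}\right).
\end{equation}
The second-order term in $\theta$ shows that $\E\Delta\Delta^\top=2I/h$. For
$i\le r$, the polynomial $\|\theta\|^{2i}\|X\|^{2i}-(\theta^\top X)^{2i}$ is a
sum of squares, so $\Lambda((\theta^\top X)^{2i})\le\|\theta\|^{2i}$. Expanding
the power in \eqref{eq:mgf} and using $1+a^2\le e^a$ for $a\ge0$, we get
\begin{equation}\label{eq:subgaussian}
 \E e^{\theta^\top\Delta}
 \le e^{\|\theta\|^2/h}\Bigl(1+\frac{\|\theta\|^4}{4h^4}\Bigr)^{h}
 \le e^{3\|\theta\|^2/(2h)}.
\end{equation}

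Finally, \eqref{eq:moments} gives $\E[\omega_i'\mid\omega]=\Lambda_\omega(X)$
and
$\E[\omega_i'\omega_j'^{\top}\mid\omega]=\Lambda_\omega(XX^\top)+\mathbf 1_{\{i=j\}}I$.
The conditional covariance of $\Delta$ is therefore $C^X_\omega+I/h$, and
\[
 C^X_\omega+I/h\preceq\E[\Delta\Delta^\top\mid\omega].
\]
Taking expectations proves the first bound. The same inequality gives
$\max_i\langle\sP_i,C^X_\omega\rangle\le\E[\max_i\Delta^\top\sP_i\Delta\mid\omega]$.
The second bound follows from \eqref{eq:subgaussian} and \eqref{eq:maximal},
with $\varsigma=3/h$ and $\beta=2N$.
\end{proof}

\begin{theorem}[Dimension-Free Accuracy]\label{thm:accuracy}
For every excess objective $f$ and every even $r\ge N$,
\[
 \val(f)\le\val_r(f)\le(1+\epsilon_r)\val(f),\qquad
 \epsilon_r=\frac{50N\ln(8r)}{r}.
\]
\end{theorem}

\begin{proof}
Put $v=\val(f)$, $h=r/2$, and $\ell=\lceil r/N\rceil$. Fix $\bar v>v$ and a
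level-$r$ pseudo-expectation $\Lambda$. With $\gamma^0$ from
Lemma~\ref{lem:rank}, set
\[
 X=\frac1{\sqrt{2\bar v}}\col\Bigl(\Gamma_0^{1/2}z,
 \sqrt{\gamma^0_1}\,s_1,\ldots,\sqrt{\gamma^0_N}\,s_N\Bigr).
\]
Then $1-\|X\|^2=\sum_k\gamma^0_k\chi_k/(2\bar v)$, so Lemma~\ref{lem:local}
applies. Extend the projectors of Lemma~\ref{lem:rank} by zero on the last $N$
coordinates.

Fix an outcome $\omega$, and let $\bar z,C,\bar\bS$ be the quantities in
\eqref{eq:levelone} for $\Lambda_\omega$. Each $\langle\cQ_k,C\rangle$ lies in
$[0,1]$. Hence the grid $\mathcal D=\{1/\ell,2/\ell,\ldots,1\}^N$ contains a
point $c$ with
\[
 \langle\cQ_k,C\rangle\le c_k\le\langle\cQ_k,C\rangle+1/\ell\qquad(1\le k\le N).
\]
Apply Lemma~\ref{lem:index} to the orthogonal complement of
$\cQ_1\bar z,\ldots,\cQ_N\bar z$. Choose the sign of the resulting $\xi$ so that
$(\cB\bar z+b)^\top\xi\ge0$. By \eqref{eq:levelone},
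\[
 q_k(\bar z+\xi)+e_k(\bar\bS)\le q_k(\bar z)+c_k+e_k(\bar\bS)\le1+1/\ell.
\]
Since $\xi^\top\cB\xi\ge c^\top\gamma(c)\ge\langle\Gamma(\gamma(c)),C\rangle$,
we also have
\[
 f(\bar z+\xi,\bar\bS)\ge\Lambda_\omega(f)-\langle\cB-\Gamma(\gamma(c)),C\rangle.
\]
The leading block of $C^X_\omega$ is
$\Gamma_0^{1/2}C\Gamma_0^{1/2}/(2\bar v)$. Thus \eqref{eq:shrink} and
Lemma~\ref{lem:rank} give
\[
 \Lambda_\omega(f)\le\Bigl(1+\frac1\ell\Bigr)v
 +2\bar v\Bigl(\max_{c\in\mathcal D}\langle\sP_{\gamma(c)},C^X_\omega\rangle
 +\kappa\langle\sP_*,C^X_\omega\rangle\Bigr).
\]
The $\ell^N$ projectors in the maximum do not depend on $\omega$. Taking
expectations and applying Lemma~\ref{lem:local}, we obtain
\[
 \Lambda(f)\le\Bigl(1+\frac1\ell\Bigr)v
 +\frac{2\bar vN}{h}\bigl(12\ln(2\ell)+8\ln(2N)\bigr)
 \le\Bigl(1+\frac Nr\Bigr)v+\frac{48\bar vN\ln(4N\ell)}{r}.
\]
Now use $N\ell\le2r$, let $\bar v\downarrow v$, and apply
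Lemma~\ref{lem:duality}.
\end{proof}

\subsection{Controller SDP}

The subspaces used above depend on the objective, and hence on the policy. The
cone $\cK_r$ does not. We can therefore optimize the policy and its certificate
together. With symmetric matrix variables $W$ and $\Omega_t$, the level-$r$
program is
\begin{equation}\label{eq:sdp}
\begin{aligned}
 \rho_r=\min_{\tau,\,g,\,F,\,W,\,\{\Omega_t\}}\quad&\tau\\
 \text{s.t.}\quad&F_{ti}=0\quad(i\ge t),\\
 &\begin{pmatrix}W&[\,g\ \ F-\cH\,]^\top\\ [\,g\ \ F-\cH\,]&\cM^{-1}\end{pmatrix}\succeq0,\\
 &\begin{pmatrix}\Omega_t&F_{:t}^\top\\F_{:t}&\cM^{-1}\end{pmatrix}\succeq0\quad(0\le t<T),\\
 &\tau-\begin{pmatrix}1\\z\end{pmatrix}^{\!\top}W\begin{pmatrix}1\\z\end{pmatrix}
 -\sum_t\langle\Omega_t,\Sigma_t\rangle-\nu f^\star\in\cK_r.
\end{aligned}
\end{equation}

\begin{theorem}[Affine DRRO and DRO Synthesis]\label{thm:synthesis}
Let $\nu\in\{0,1\}$ and $r\ge1$. The minimum in \eqref{eq:sdp} is attained. Any
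optimizer defines through \eqref{eq:policy} a controller $\pi_r$ with
$\rho\le\fR_\nu(\pi_r)\le\rho_r$. Moreover:
\begin{enumerate}
\item[(i)] For any number $N$ of budgets and any even $r\ge N$,
\[
 \fR_\nu(\pi_r)\le\rho_r\le\Bigl(1+\frac{50N\ln(8r)}{r}\Bigr)\rho.
\]
\item[(ii)] If $\nu=0$ and $N\le2$, or if $N=1$, then $\rho_1=\rho$.
\end{enumerate}
\end{theorem}

The size of \eqref{eq:sdp} is polynomial in the size of the data and in
$\binom{dT+N+r}{r}$. For $\epsilon\in(0,1]$, part (i) gives the factor
$1+\epsilon$ at a level $r=O(N\epsilon^{-1}\log(2N/\epsilon))$. The program thus
has polynomial size when $N$ and $\epsilon$ are fixed. Part (ii) uses the
argument of \cite{drift} and shows that the hierarchy starts at their result.

\begin{proof}
By Schur complements, the two matrix inequalities say that
$W\succeq[\,g\ \ F-\cH\,]^\top\cM[\,g\ \ F-\cH\,]$ and
$\Omega_t\succeq F_{:t}^\top\cM F_{:t}$. Lowering $W$ and $\Omega_t$ to these
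bounds adds an element of $\cK_1\subset\cK_r$ to the polynomial in
\eqref{eq:sdp}. By \eqref{eq:regret}, the program is therefore equivalent to
\begin{equation}\label{eq:reduced}
 \min\{\tau:\tau-\hat\cR(\pi)-f_\pi\in\cK_r,\ \pi\in\Pi_{\mathrm{aff}}\}.
\end{equation}
Every feasible pair satisfies $\tau\ge\fR_\nu(\pi)\ge\hat\cR(\pi)\ge0$. The
sublevel sets are bounded because $\hat\cR$ is positive definite, and they are
closed by Lemma~\ref{lem:duality}. This proves attainment and the first
inequalities.

For a fixed policy, the least feasible $\tau$ is
$\hat\cR(\pi)+\val_r(f_\pi)$. By Theorem~\ref{thm:accuracy}, this is at most
\[
 \hat\cR(\pi)+(1+\epsilon_r)\val(f_\pi)\le(1+\epsilon_r)\fR_\nu(\pi).
\]
Taking the infimum over $\pi$ proves (i).

For (ii), recall that a linear function on a nonempty compact set of positive
semidefinite matrices defined by at most two linear constraints has a maximizer
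of rank at most one \cite{pataki}. Given a level-one pseudo-expectation, hold
$\bar\bS$ fixed in \eqref{eq:levelone}. If $N\le2$ and $b=0$, apply this fact to
$\Lambda(zz^\top)$. If $N=1$, apply it to the moment matrix of $\col(1,z)$,
whose corner entry supplies the second constraint. In both cases
$\val_1(f)=\val(f)$. This settles $N=1$. For $\nu=0$, averaging
\eqref{eq:regret} over $\pm z$ shows that setting $g=0$ does not increase
$\fR_0$, and $g=0$ gives $b=0$.
\end{proof}

\begin{remark}[DRO Comparison]
For the two budgets of \cite{drift} and $\nu=1$, part (i) reads
\[
 \sup_{\PP\in\mathcal P}J(\pi_r;\PP)-J_{\mathrm{DRO}}
 \le\frac{100\ln(8r)}{r}\bigl(J_{\mathrm{DRO}}-J^\star(\hat\PP^{\otimes T})\bigr),
\]
where $J_{\mathrm{DRO}}$ is the least worst-case cost of an affine policy. The
gap noted in \cite[Rem.~1]{drift} thus closes at a rate that is uniform over
all instances, relative to the extra cost caused by ambiguity.
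\end{remark}

\section{Worst-Case Moments and Laws}\label{sec:laws}

In \eqref{eq:sdp}, the exponent of the horizon grows with the level. This can
be avoided by solving many small programs in place of one large program. We
branch on eigenvectors, as Anstreicher \cite{anstreicher} does for two
ellipsoids, and bound the depth by an energy increment in the style of
\cite{frieze}. All counts below treat SDP solves and linear algebra as exact.

\begin{theorem}[Nearly Worst-Case Measure Recovery]\label{thm:recovery}
Fix $\nu\in\{0,1\}$, an affine policy $\pi$, and $\epsilon\in(0,1)$. A
randomized procedure returns a Gaussian product law $\PP\in\mathcal P$ that
satisfies $\cR_\nu(\pi;\PP)\ge(1-\epsilon)\fR_\nu(\pi)$ with probability at
least $1/2$. It solves
\[
 \exp\bigl(O((N/\epsilon)^4\log(2N/\epsilon))\bigr)
\]
SDPs. Each optimizes a linear function or a Frobenius norm over level-one
pseudo-expectations, subject to $O((N/\epsilon)^4)$ additional linear
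inequalities. Repeating only the final Gaussian draw $i$ times and keeping the
best outcome reduces the failure probability to $2^{-i}$.
\end{theorem}

\begin{proof}
Put $f=f_\pi$ and $v=\val(f)$. Change the coordinates of $z$ linearly so that
$\sum_k\cQ_k=NI$. Then $\|\cQ_k\|\le N$, and $\Lambda(\|z\|^2)\le1$ for every
level-one pseudo-expectation. These functionals form a compact convex set
defined by linear equations and matrix inequalities.

\emph{Rounding.} Given $\Lambda$, draw $z\sim\mathcal N(\bar z,C)$. Let $\lambda$
be the largest of $1$ and the numbers $q_k(z)+e_k(\bar\bS)$. By
\eqref{eq:levelone}, each of these numbers has mean at most one and variance
\[
 2\tr(\cQ_kC\cQ_kC)+4\bar z^\top\cQ_kC\cQ_k\bar z
 \le N\|C\|\bigl(2\langle\cQ_k,C\rangle+4q_k(\bar z)\bigr)\le4N\|C\|.
\]
Bounding the largest deviation by the Euclidean norm of all $N$ deviations
gives $\E\lambda\le1+2N\|C\|^{1/2}$. Let $f^\circ$ be the value of $f$ at the
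shrunken path of $(z,\bar\bS)$. By \eqref{eq:shrink}, we have
$0\le v-f^\circ\le\lambda v-f(z,\bar\bS)$. Hence
\begin{equation}\label{eq:rounding}
 0\le\E(v-f^\circ)\le(1+2N\|C\|^{1/2})v-\Lambda(f).
\end{equation}
Since $\|C\|\le1$, this implies $\val_1(f)\le(1+2N)v$. If $\val_1(f)=0$, we
return the Gaussian law with the nominal moments. Otherwise $v>0$.

\emph{Branching.} Put $\eta=\epsilon/4$ and $\delta=(\eta/2N)^2$. Fix at most
$2+2/\sqrt\delta$ grid points in $[-1,1]$ such that every point of the interval
is within $\sqrt\delta/2$ of one of them. For a target $\tau$, build a tree of
convex sets with root $\{\Lambda:\Lambda(f)\ge\tau\}$. At each nonempty node,
minimize the Frobenius norm of the moment matrix $Z$ of $\col(1,z)$. If the
minimizer has $\|C\|\le\delta$, stop and report success. Otherwise, take a unit
top eigenvector $\xi$ of $C$. For each grid point $a$, create a child by adding
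\[
 \Lambda\bigl((\xi^\top z-a)^2\bigr)\le\delta/4.
\]

The left side exceeds $\delta$ at the parent's minimizer. It is the inner
product of $Z$ with a matrix of Frobenius norm $1+a^2\le2$. So the minimizer
$Z'$ of a nonempty child satisfies $\|Z'-Z\|_F\ge3\delta/8$. Since $Z$ has least
norm in a convex set containing $Z'$,
\[
 \|Z'\|_F^2\ge\|Z\|_F^2+(3\delta/8)^2.
\]
All these squared norms lie in $[1,4]$. Nonempty nodes thus have depth at most
$22/\delta^2$. If $\tau\le v$, evaluation at a worst-case path belongs to the
root, and to some child of every expanded node that contains it. The search
must then succeed.

\emph{Choice of target.} Try $\tau=(1-\eta)^j\val_1(f)$ for $j=0,1,\ldots$ until
the search succeeds. This takes $O(\eta^{-1}\log(2N))$ searches and gives
$\Lambda(f)\ge(1-\eta)v$ with $\|C\|\le\delta$. By \eqref{eq:rounding},
$\E(v-f^\circ)\le\epsilon v/2$. Markov's inequality gives
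$f^\circ\ge(1-\epsilon)v$ with probability at least $1/2$. Return the Gaussian
product law with the shrunken moments. Adding $\hat\cR(\pi)\ge0$ gives the
guarantee. The count of SDPs follows from the depth and the branching factor.
\end{proof}

Let $D\le mT+mdT^2$ be the number of free coefficients in $(g,F)$. The ellipsoid
$\mathcal U=\{\pi:\hat\cR(\pi)\le\rho_1\}$ contains an optimal affine policy,
because $\fR_\nu$ is continuous, $\fR_\nu\ge\hat\cR$, and $\rho\le\rho_1$.

\begin{corollary}[Synthesis from Small Programs]
For $\alpha,\epsilon\in(0,1)$, a sequence of $O(D^2\log(2/\alpha))$ calls to the
procedure of Theorem~\ref{thm:recovery}, if all succeed, yields an affine policy
with
\[
 \fR_\nu(\pi)\le\frac{\rho+\alpha\max_{\mathcal U}\fR_\nu}{1-\epsilon}.
\]
\end{corollary}

\begin{proof}
If $\rho_1=0$, take $g=0$ and $F=0$. Otherwise, run the central-cut ellipsoid
method from $\mathcal U$. At each center $\pi^i$, obtain a law $\PP^i$ and cut
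with the gradient of the convex quadratic $\cR_\nu(\cdot;\PP^i)$. If this
gradient vanishes, then $\cR_\nu(\pi^i;\PP^i)\le\rho$ and we stop. Each cut
multiplies the volume by at most $e^{-1/(2D)}$ \cite{gls}. Let $\pi^\star$ be
optimal. Within the stated number of steps, some cut $i$ removes a point $\pi'$
of $(1-\alpha)\pi^\star+\alpha\,\mathcal U$. By convexity,
\[
 \cR_\nu(\pi^i;\PP^i)\le\cR_\nu(\pi';\PP^i)\le\fR_\nu(\pi')
 \le\rho+\alpha\max_{\mathcal U}\fR_\nu.
\]
Return the center with the smallest value $\cR_\nu(\pi^i;\PP^i)$ and apply
Theorem~\ref{thm:recovery}.
\end{proof}

\section{Examples}\label{sec:examples}

Both examples concern DRRO with $d=1$, $\hat\mu=0$, $\hat\Sigma=1$, and
$x_0=0$. To construct pseudo-expectations, we substitute $s=0$, $\bS=\hat\bS$,
and $Y_j=\Sigma[\alpha^j]$, which makes $\cC\succeq0$. It then suffices to give
a normalized functional on polynomials in $z$ of degree at most $2r$ that is
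nonnegative on squares and vanishes on multiples of each $1-q_k$.

\subsection{Separate Reach and Persistence Budgets}\label{sec:three}

Let $T=2$, $x_{t+1}=u_t+w_t$, and $L=5x_1^2+3x_2^2$. Give the functionals of
\cite{drift} unit weights, and impose $\mathcal E\le3$, $\mathcal L_1\le2$, and
$\mathcal L_2\le3$. The feasible means are given by
\[
 2z_0^2+2|z_0z_1|+z_1^2\le3,\qquad z_0^2+z_1^2\le2.
\]
The zero policy has regret $5z_0^2+3z_1^2$. If $|z_1|\le10|z_0|$, the first
constraint bounds this by $15/2$. Otherwise the second bounds it by
$6+2z_0^2<15/2$. Every policy has regret at least $15/2$ at one of the means
$(\pm\sqrt{3/2},0)$, so $\rho=15/2$. On the other hand, $\Lambda(z)=0$ and
$\Lambda(zz^\top)=I$ define a level-one pseudo-expectation that gives
\eqref{eq:regret} a value of at least $8$ for every policy. Thus
$\rho_1\ge8>\rho$, and constant multipliers do not suffice for three budgets.

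\subsection{Stagewise Budgets}

\begin{theorem}[Necessary Level]\label{thm:lower}
There is $c_0>0$ such that, for infinitely many $N$, some DRRO instance with $N$
budgets has $\rho_r\ge\frac98\rho>0$ for all $r\le c_0N$.
\end{theorem}

Theorem~\ref{thm:synthesis} reaches any fixed factor above one at level
$O(N\log(2N))$. Its dependence on $N$ is therefore optimal up to the logarithm.

\begin{proof}
We use the lower bound for parity equations of Grigoriev \cite{grigoriev} and
Schoenebeck \cite{schoenebeck}. There are an integer $c_1$ and a constant
$c_2>0$ such that, for all large $n_0$, there is a system of $M=c_1n_0$
equations $\prod_{i\in I_j}\xi_i=\varepsilon_j$ in $n_0$ variables, with
$|I_j|=4$ and $\varepsilon_j=\pm1$, that has two properties. First, no
$\xi\in\{\pm1\}^{n_0}$ satisfies more than $11M/20$ of the equations. Second,
some normalized linear functional on polynomials of degree at most $c_2n_0$ is
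nonnegative on squares and vanishes on the multiples of all $\xi_i^2-1$ and all
$\prod_{i\in I_j}\xi_i-\varepsilon_j$. By averaging over $\xi\mapsto-\xi$, we may
assume that its first moments vanish.

Let $\xi^j\in\R^4$ list the variables of equation $j$, with the first multiplied
by $\varepsilon_j$. The matrix $O=\frac12\mathbf1\mathbf1^\top-I_4$ is
orthogonal. On a sign vector, $\|O\xi^j\|_1$ equals $4$ if equation $j$ holds
and $2$ otherwise. Introduce $\zeta^j\in\R^4$, put
$z=\col(\xi,\zeta^1,\ldots,\zeta^M)$ and $N=n_0+4M$, and define
$Hz=\col(\zeta^j+O\xi^j)_{j=1}^M$. A convex function on a cube is maximized at a
vertex, so
\[
 0<\max_{\|z\|_\infty\le1}\|Hz\|^2
 =\max_{\xi\in\{\pm1\}^{n_0}}\sum_j\bigl(8+2\|O\xi^j\|_1\bigr)\le\frac{71}{5}M.
\]

Take $T=N$ and the budgets $\mathsf G^2((\mu_t,\Sigma_t),(0,1))\le1$, one for
each stage. Let
\[
 x_{t+1}=x_t+\mathbf 1_{\{t=0\}}u_t-H_{:t}w_t,\qquad
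 L=\|x_T\|^2+\sum_{t\ge1}\|u_t\|^2.
\]
Append a cost-free state that records $w_t$, so that $\Xi_t$ has full column
rank. All $M_t$ equal $I$, and the regret is
$\|g_0-Hz\|^2+\sum_{t\ge1}\E\|u_t\|^2$. By symmetry the zero policy is optimal,
so $0<\rho\le71M/5$.

Extend the functional to $z$ by substituting $\zeta^j=O\xi^j$. Modulo the
polynomials $\xi_i^2-1$, each $(\zeta^j_i)^2-1$ is a linear combination of
differences $\xi^j_a\xi^j_b-\xi^j_{a'}\xi^j_{b'}$ over complementary pairs.
These follow from equation $j$ and $\xi_i^2=1$ by identities of degree six. We
thus obtain a level-$r$ pseudo-expectation whenever $2r+4\le c_2n_0$. It
satisfies $\Lambda(z)=0$ and $\Lambda(\|Hz\|^2)=16M$, and it is nonnegative on
the remaining terms of \eqref{eq:regret}. By \eqref{eq:reduced},
$\rho_r\ge16M\ge\frac98\rho$. Since $N=(1+4c_1)n_0$, the claim follows.
\end{proof}

\section{Conclusion}

For any fixed number of Gelbrich budgets, affine DRRO and DRO can be solved to
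any fixed relative accuracy by one SDP of polynomial size. The required level
is independent of the plant and the horizon, and it is linear in the number of
budgets up to a logarithm. Outside the cases in
Theorem~\ref{thm:synthesis}(ii), the guarantee is approximate. Its constants
are too large to predict the performance of low levels, and we have not shown
that the dependence on $\epsilon$ is optimal.

\end{document}
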